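# Multi-armed Bandit Mechanism With Private Histories: A Short Truthfulness Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the bandit mechanism of Liu, Cai and Zhang, in which sellers report the past sales of their items to a platform running $\epsilon$-greedy. Their main theorem states that the mechanism is truthful for any number of rounds when all histories have equal size. Their proof treats only two rounds. We show that the statement is false, so it cannot be proved at full strength: a seller can profit from a lie in three rounds. For two rounds we replace their case analysis by a one-paragraph proof, valid for every $\epsilon$. For any number of rounds we prove that the truth is optimal for a seller whose number of successes is far enough from that of her best rival.

## Keywords

Multi-armed bandit, Truthful mechanism, Private history, Second price auction, Counterexample

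## 1. INTRODUCTION

A platform that recommends short-lived items has little time to learn their conversion rates. Sellers often hold relevant data already, but the data help only if they are reported honestly. Liu, Cai and Zhang [4] proposed payments for this purpose, their Mechanism 3. Their main result, Theorem 5 of [4], asserts that this mechanism is truthful when all private and reported histories have the same size. We call this the *equal-size claim*.

Their proof begins by assuming, as without loss of generality, that $\epsilon=0$ and that there are $T=2$ rounds. The restriction on $T$ does lose generality.

### 1.1 Our approach

From one agent's point of view, each greedy round is a second price auction, so a lie never helps in the current round. It can help only by changing what the platform learns for later rounds.

With histories of size $a$, distinct initial estimates are at least $1/(a+2)$ apart, while one pull moves an estimate by less than $1/(a+2)$. Hence one later round cannot repay the cost of changing the first pull. This is the whole two-round proof. The cost is paid once, however, and the benefit can recur in every later round. This is the source of the counterexamples.

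### 1.2 Our contributions

Let $d$ be the distance between an agent's number of successes and the largest number reported by a rival.

- **A short proof.** The truth is optimal for $T=2$ and $d\ge1$ (Theorem 1). This contains all four cases considered in [4]. The tie $d=0$ is also covered if the agent believes her rivals' reports (Theorem 2), and can fail otherwise (Theorem 5).
- **Every horizon.** The truth is optimal if $d\ge(T-1)^2$. With two agents, or with $\epsilon=0$, it suffices that $d\ge T-1$ (Theorem 3).
- **The equal-size claim is false.** It fails for every $T\ge3$, whatever the agent believes about the other arms (Theorem 4). With the utility of [4] read literally, it fails for all parameter values except those that make the utility independent of the report (Theorem 6).

No result of [4] is used in our proofs.

## 2. RELATED WORKS

The model and the mechanism are due to Liu, Cai and Zhang [4]. We know of no other proof of their claim and no earlier correction. Two of our ingredients appear in their paper. They point out the connection between a single round and the second price auction of Vickrey [7], and they use the common denominator $a+2$ in their formulas (32)–(34). Our simplification is to replace the explicit two-round utilities, their formulas (28)–(38), by a Lipschitz bound on one function.

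The conflict between learning and incentives is well known in pay-per-click auctions, where the private information is a value per click. Babaioff et al. [1] and Devanur and Kakade [3] showed that truthfulness severely limits deterministic learning mechanisms there. Rashid et al. [5] remark that a forward-looking bidder in a second price auction with Thompson sampling may bid so as to affect her own or a rival's later score. Our counterexamples exhibit these effects in the model of [4].

Theorem 4 treats a greedy run with many arms as a random walk that must avoid a threshold, as do Bayati et al. [2]. Drawing all rewards in advance is a standard device; see Slivkins [6].

## 3. MODEL

### 3.1 Setting of multi-armed bandit

There are $K\ge2$ arms and $T$ rounds. Arm $j$ gives Bernoulli rewards with unknown mean $\theta_j$, and the $\theta_j$ have independent uniform priors. A history $H$ is a binary sequence of size $S(H)$ with $M(H)$ successes. Its posterior mean is

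$$R(H)=\frac{M(H)+1}{S(H)+2}.$$

### 3.2 The mechanism and the utility

Agent $j$ owns arm $j$, holds a private history $H_j$, and reports $H'_j$ before round 1. All private and reported histories have size $a$. We put $n=a+2$.

The *index* of an arm is $R$ of its report together with its rewards observed so far. The *leader* is the arm of highest index. Ties go to the arm with the smallest number, as in the worked example of [4].

Fix an agent $k$ and call the others her *rivals*. Let $m_t$ be the highest index of a rival at the start of round $t$, and let $r_t$ be the reward in that round.

MECHANISM 3 (of [4]). *The parameters are $\epsilon\in[0,1]$ and $\lambda_1,\dots,\lambda_4\ge0$ with $\lambda_1=\lambda_2+\lambda_3$. Each round independently explores with probability $\epsilon$: a uniformly random arm is pulled and agent $k$ receives $\lambda_4r_t$. Otherwise the round is greedy: the leader is pulled, and agent $k$ receives $\lambda_1r_t-\lambda_2m_t$ if she leads and $\lambda_3m_t$ if she does not.*

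The utility of agent $k$ is her expected total payment given $H_k$. This expectation requires a law for the rivals' arms. We allow any such law, so that our conclusions do not depend on one reading of [4].

DEFINITION 1. *A belief is a law for $(\theta_j)_{j\ne k}$ that does not depend on the report of $k$. Independently of these parameters, $\theta_k$ has its posterior law given $H_k$. Under the prior belief the rivals' parameters are independent and uniform. Under the posterior belief they are independent, with their posterior laws given the reports $H'_j$.*

Equation (1) of [4] conditions only on $H_k$, so its literal reading is the prior belief. The posterior belief is that of an agent who knows and trusts her rivals' reports.

DEFINITION 2. *The mechanism is truthful if, for all $k$, $H_k$ and reports of the rivals, the report $H'_k=H_k$ maximizes the utility of $k$.*

DEFINITION 3. *The margin of agent $k$ is $d=|M(H_k)-\max_{j\ne k}M(H'_j)|$.*

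## 4. OUR RESULT

### 4.1 Intuitions and a formula for the utility

Let $\mu_t$ be $R$ of the *true* history $H_k$ together with the rewards of arm $k$ before round $t$. This is the conditional expectation of $\theta_k$ given the past, so $E\mu_t=\mu_1$ under every report. Let $x_t=1$ if $k$ leads in round $t$, and $x_t=0$ otherwise.

Given the past, the expected payment of a greedy round is

$$w_t=\lambda_3m_t+\lambda_1x_t(\mu_t-m_t).$$

The overall expected payment from exploration does not depend on the report. The utility is therefore a constant plus

$$(1-\epsilon)\sum_{t=1}^TEw_t. \tag{1}$$

We use two facts. The first is Vickrey's inequality:

$$w_t\le v(\mu_t,m_t),\qquad\text{where } v(\mu,m)=\lambda_3m+\lambda_1(\mu-m)^+. \tag{2}$$

Equality holds for the truthful report, since the index of $k$ is then $\mu_t$.

The second is that a reward $r$ changes $R(H)$ by $(r-R(H))/(S(H)+3)$. Pulling arm $k$ changes only $\mu$, and pulling a rival changes only $m$. Thus

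$$\text{a pull moves $\mu$ or $m$ by less than } 1/n,\qquad\text{while } |\mu_1-m_1|=d/n. \tag{3}$$

To compare a lie with the truth, we run both with the same exploration choices, and let the $i$-th pull of each arm give the same reward in both runs. Starred quantities refer to the truthful run.

### 4.2 One and two rounds

THEOREM 1. *If $T=1$, or if $T=2$ and $d\ge1$, the truthful report is optimal under every belief.*

PROOF. For $T=1$ this is (2). Let $T=2$, and condition on the exploration choices of round 1. If both runs pull the same arm in round 1, they share $(\mu_t,m_t)$ for $t=1,2$, and (2) applies again. Otherwise one run pulls $k$ and the other a rival, and $w_1^*-w_1=\lambda_1|\mu_1-m_1|\ge\lambda_1/n$. By (3), pulling $k$ leaves $\mu_2$ on the same side of $m_1$ as $\mu_1$. There $v(\cdot,m_1)$ is affine, so this pull leaves $v$ unchanged in expectation. Pulling a rival changes $v$ by at most $\lambda_1/n$, since the slopes of $v$ in $m$ are $\lambda_3$ and $-\lambda_2$. By (2), the lie therefore regains at most $\lambda_1/n$ in round 2. □

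The proof in [4] does not discuss $d=0$. In that case the belief matters.

THEOREM 2. *Under the posterior belief, Mechanism 3 is truthful for $T\le2$.*

PROOF. It remains to treat $T=2$ and $\mu_1=m_1=m$. Then $w_1=\lambda_3m$ for every report, and as above we may assume that exactly one run pulls $k$ in round 1. In the other run $\mu_2=m$, and

$$v(m,m_2)=\lambda_3m+\lambda_3(m_2-m)^++\lambda_2(m-m_2)^+. \tag{4}$$

Suppose the lying run pulls $k$. Her reported index is then at least $m+1/n$, so she still leads in round 2. Hence $Ew_2=\lambda_3m$, which is at most $Ew_2^*$ by (4).

Suppose instead that the lying run pulls a rival. That rival's new index $\nu$ has the same law as $\mu_2^*$, and $m_2$ lies between $m$ and $\nu$. Since $E\nu=m$, we may put $\gamma=E(\nu-m)^+=E(m-\nu)^+$. By (2) and (4),

$$Ew_2\le\lambda_3m+(\lambda_3+\lambda_2)\gamma=Ev(\mu_2^*,m)=Ew_2^*.\qquad\square$$

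### 4.3 Multi-round mechanism

The same comparison works for any horizon if the margin is large enough.

THEOREM 3. *Under every belief, the truthful report is optimal in each of the following cases:*

*(a) $d\ge T-1$, and either $K=2$ or $\epsilon=0$;*

*(b) $d\ge(T-1)^2$.*

PROOF. We may assume $T\ge2$, so $d\ge T-1\ge1$ in both cases. By (3), in either run $\mu_t-m_t$ keeps its strict initial sign for all $t\le T$, and $|\mu_t-m_t|\ge(d-t+1)/n$. Thus $x_t^*$ is a constant $x$. Let $W$ be the set of rounds with $x_t\ne x$ in the lying run. Then

$$w_t=\lambda_1x\mu_t+(\lambda_3-\lambda_1x)m_t-\lambda_1|\mu_t-m_t|\,\mathbf 1[t\in W].$$

The truthful run satisfies the same formula without the last term. Since $E\mu_t=E\mu_t^*$ and $|\lambda_3-\lambda_1x|\le\lambda_1$, it suffices to show that on every sample path

$$n\sum_{t=1}^T|m_t-m_t^*|\le\sum_{s\in W}(d-s+1). \tag{5}$$

(a) Any rival that is pulled is the leading one among the rivals. So the two runs follow the same sequence of rival pulls and rewards, possibly at different speeds. Their positions in this sequence can move apart only in a round of $W$, and then by one step. By (3), each $s\in W$ thus contributes at most $T-s\le d-s+1$ to the left side of (5).

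(b) If $W$ is empty, the runs agree. Otherwise they agree before round $s=\min W$. In round $s$, either they pull the same arm or only one of them pulls a rival. By (3), $n|m_t-m_t^*|\le2(t-s)-1$ for $t>s$. The left side of (5) is therefore at most

$$(T-s)^2\le(T-1)^2-(s-1)\le d-s+1.$$

The other terms on the right side of (5) are nonnegative. □

## 5. COUNTEREXAMPLES

All histories in this section, including the lies, have equal size.

### 5.1 An example of Mechanism 3 with three rounds

THEOREM 4. *Let $\epsilon=0$, $\lambda_3=0<\lambda_1$ and $k=K=T+1$, and let every rival report $(1,0)$. Under every belief, reporting $(1,1)$ is strictly better than the truth*

*(a) for every $T\ge3$, if $H_k=(1,0)$;*

*(b) for all large $T$, if $H_k=(0,0)$.*

PROOF. In every round some rival has not yet been pulled and has index $1/2$. So the truthful agent never leads, and her utility is 0.

After $s$ new successes and $f$ new failures, the lying agent has index $(3+s)/(4+s+f)$. She leads until $f-s$ first equals 2, and never afterwards. While she leads, $m_t=1/2$. Hence

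$$Ew_t=\lambda_1E[(\mu_t-\tfrac12)x_t]=\lambda_1E[(\theta_k-\tfrac12)x_t]. \tag{6}$$

(a) Here $E\mu_t=1/2$, so $Ew_t=\lambda_1E[(\frac12-\mu_t)(1-x_t)]$. This is nonnegative, because $x_t=0$ implies $f-s=2$ and so $\mu_t<1/2$. With probability $\frac12\cdot\frac35=\frac3{10}$ the first two pulls fail, and then $x_t=0$ and $\mu_t=1/3$ for all $t\ge3$. So $Ew_t\ge\lambda_1/20$ for all $t\ge3$.

(b) The value of (6) does not depend on $T$. By bounded convergence it tends to $\lambda_1E[(\theta_k-\frac12)\mathbf 1_A]$, where $A$ is the event that the random walk $f-s$ never reaches 2. By the gambler's ruin formula, $P(A\mid\theta_k)$ is 0 for $\theta_k\le1/2$, and is $1-((1-\theta_k)/\theta_k)^2>0$ for $\theta_k>1/2$. As $\theta_k$ has a positive density on $(0,1)$, the limit is positive. Hence $\sum_{t\le T}Ew_t\to\infty$. □

The instance in (a) with $T=3$ also works for the weights used in the experiments of [4], namely $(\lambda_1,\lambda_2,\lambda_3)=(0.01,0.008,0.002)$. Under the lie, $m_1=m_2=m_3=1/2$. Under the truth only rivals are pulled:

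- $m_2$ is $3/5$ or $1/2$, with equal probability.
- $m_3$ is $2/3$ after the rewards $(1,1)$, $3/5$ after $(0,1)$, and $1/2$ otherwise. The pair $(0,1)$ has probability $1/4$. The pair $(1,1)$ has probability $1/3$ under the prior belief and $3/10$ under the posterior belief.

Table 1 gives the resulting payments. Utilities are polynomial in $\epsilon$, so the lie remains profitable for small $\epsilon>0$.

**Table 1: Expected payments to agent 4 when all four true histories are $(1,0)$ and $\epsilon=0$**

| Report | Round 1 | Round 2 | Round 3 | Total |
|---|---|---|---|---|
| Truth, posterior belief | $\lambda_3/2$ | $11\lambda_3/20$ | $23\lambda_3/40$ | $3.25\times10^{-3}$ |
| Truth, prior belief | $\lambda_3/2$ | $11\lambda_3/20$ | $209\lambda_3/360$ | $\approx3.26\times10^{-3}$ |
| Lie $(1,1)$, any belief | $\lambda_3/2$ | $\lambda_3/2$ | $\lambda_3/2+\lambda_1/20$ | $3.50\times10^{-3}$ |

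### 5.2 Are ties or many agents needed?

They are not. In the next example there are two agents, and for $d\ge1$ their indices never tie.

THEOREM 5. *Assume the prior belief, $K=2$, $\epsilon=0$ and $\lambda_3>0$. Let agent 1 have $d+1$ successes, and let agent 2 report one success. Suppose that $d\ge1$ and $T>1+4d\lambda_1/\lambda_3$, or that $d=0$ and $T=2$. Then for all large $a$, agent 1 gains by reporting no success.*

PROOF. Take $n>2T$. The lying agent never leads, since $1/n<2/(n+T)$. Each pull of arm 2 has expected reward $1/2$, so her utility is

$$u=\lambda_3\sum_{i=0}^{T-1}\frac{2+i/2}{n+i}.$$

If $d\ge1$, the truthful agent always leads, since $(d+2)/(n+T)>2/n$. Her utility is

$$u^*=T(2\lambda_3+d\lambda_1)/n.$$

If $d=0$ and $T=2$, she wins the tie in round 1. By the equality in (2), the same formula then holds with the additional term $\lambda_1E(\mu_2^*-2/n)^+\le2\lambda_1/n^2$. In both cases

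$$\lim_{n\to\infty}n(u-u^*)=T\Big(\frac{\lambda_3(T-1)}4-d\lambda_1\Big)>0.\qquad\square$$

For example, with the weights of Table 1, $d=1$, $T=30$ and $n=1000$, we get $u^*=4.2\times10^{-4}$ and $u>5.3\times10^{-4}$.

Theorem 5 also shows that the hypothesis $d\ge1$ cannot be dropped from Theorem 1, and that the margin in Theorem 3(a) must grow linearly with $T$.

### 5.3 The robustness of the failure

If $\lambda_1=0$ or $\epsilon=1$, then by (1) the utility does not depend on the report. Under the prior belief, the equal-size claim holds for no other parameters.

THEOREM 6. *Assume the prior belief. For all parameters with $\lambda_1>0$ and $\epsilon<1$, some instance with $d=1$ has a profitable lie.*

PROOF. For $\epsilon=0$, use Theorem 4(b) or Theorem 5. Let $0<\epsilon<1$, $K=2$ and $k=1$. We call one of the two outcomes *marked*, and let agent 2 report exactly one marked outcome.

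- If $\lambda_3>0$, successes are marked. The true history of agent 1 has two, and her lie has none.
- If $\lambda_3=0$, failures are marked. Her true history has none, and her lie has two.

In this proof the two runs share rewards indexed by arm and *round*, which does not change the law of either run.

Fix $T$ and let $n\to\infty$. The quantities $nw_t$ and $nw_t^*$ stay bounded, and with probability at least $1-3T/n$ none of the $T$ rewards of arm 1 is marked. So we may condition on this event at a cost of $o(1)$.

Let $N_t$ and $N_t^*$ count the marked rewards observed from arm 2 before round $t$. Let $Z_t\le\min(N_t,N_t^*)$ count those observed in exploration rounds. Up to $o(1)$ we have the following.

- If $\lambda_3>0$, the lying agent never leads. Thus $nw_t=\lambda_3(2+N_t)$, while $nw_t^*=\lambda_3(2+N_t^*)+\lambda_1(1-N_t^*)^+$.
- If $\lambda_3=0$, the truthful agent always leads. Thus $nw_t^*=\lambda_1(1+N_t^*)$, while $nw_t=\lambda_1x_t(1+N_t)$, with $x_t=1$ whenever $N_t\ge2$.

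Put $c=\lambda_3$ in the first case and $c=\lambda_1$ in the second. Then

$$n(w_t-w_t^*)\ge c(N_t-N_t^*)-2\lambda_1\mathbf 1[Z_t\le1]-o(1).$$

In both cases $x_t\le x_t^*$ for all $t$, and $x_1<x_1^*$. So the lying run pulls arm 2 whenever the truthful run does, and makes an extra pull in round 1 if that round is greedy. Hence $E(N_t-N_t^*)\ge(1-\epsilon)/2$ for $t\ge2$, and

$$\liminf_{n\to\infty}\,n\sum_{t=1}^TE(w_t-w_t^*)\ge\frac{c(1-\epsilon)(T-1)}2-2\lambda_1\sum_{t=1}^TP(Z_t\le1).$$

The law of $Z_t$ depends on neither $n$ nor $T$. Since $\epsilon>0$ and $0<\theta_2<1$ almost surely, $P(Z_t\le1)\to0$. The last sum is therefore $o(T)$, and the right side is positive for large $T$. By (1), the lie is profitable for such $T$ and all large $n$. □

## 6. FUTURE WORK

For $K\ge3$ and $\epsilon>0$, we do not know whether the quadratic margin in Theorem 3(b) is needed. Our counterexamples concern only the payments of Mechanism 3, and they do not exclude other truthful payments for $\epsilon$-greedy. It would be useful to find such payments that also give the selected seller a fixed share of each sale, as the application in [4] requires.
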